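# How the strength of the nonlinearity affects the rank of solutions to parametrized systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the rank needed to approximate the solutions of $A(\xi)x+Wx^{q}=b(\xi)$ depends on the strength $\Lambda$ of the nonlinear term. The matrices are discrete diffusion operators, the load is nonnegative, $q$ is odd, and $s$ of the $p$ parameters enter the matrix. We prove that relative accuracy $\varepsilon$ is reached with rank $O(L^p\min\{L,\log\Lambda\}^s)$, where $L=\log(1/\varepsilon)$, independently of the size of the system. This order is attained whenever $\Lambda$ exceeds a fixed power of $L$. Hence the worst-case rank grows polylogarithmically with the strength and then saturates. The best singular value decay that is uniform in the nonlinearity is $\exp(-cr^{1/(p+s)})$, compared with $\exp(-cr^{1/p})$ for linear systems. Without the sign conditions, uniform rates are at best algebraic.

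## 1. Introduction

We study the numerical rank of the solutions of
$$A(\xi)x(\xi)+Wx(\xi)^{q}=b(\xi),\qquad \xi\in\Gamma=[-1,1]^p. \tag{1.1}$$
Here $A(\xi)\in\mathbb R^{m\times m}$ is symmetric positive definite, $W=\operatorname{diag}(w)$ is nonnegative, and the odd power $q\ge3$ acts entrywise. Sutti and Vanzan [SV] approximate the solution matrix $X=[x(\xi^1),\dots,x(\xi^n)]$ by minimizing an energy over matrices of rank $r$. In their nonlinear example $q=3$, and one exact evaluation of the energy costs $O((m+n)r^4)$. It is therefore important to know how fast $r$ must grow when $W$ or the load becomes large.

For affine *linear* problems, the singular values decay like $\exp(-cr^{1/p})$, with constants depending only on $p$ and the ellipticity; see [KT, BC]. Regularity bounds that are robust under a singular perturbation are also known for linear reaction–diffusion problems [RS].

For *nonlinear* problems, holomorphy of the solution map is proved in [HS, CD] and [SV, Sec. 3]. It gives the same rate for each fixed system, but with constants depending on that system. Explicit derivative bounds appear in [CL, HSS]. The radius of analyticity in [HSS, Thm. 6] is an inverse power of bounds on the derivatives of the residual, so it leads to ranks that grow polynomially with the strength of the nonlinearity. The recent width estimates of [LZ] take the domain of holomorphy as given. Positivity was used in [BB] to obtain holomorphy in a half-plane, for the coupling constant of a quadratic absorption term. We know of no result that gives superalgebraic decay, uniformly in the nonlinearity, when the matrix depends on the parameters.

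### 1.1. Contributions

We consider discrete diffusion operators that depend on $s\le p$ parameters, and nonnegative loads. The strength $\Lambda$ is the scale-invariant quantity defined in (2.1).

The first contribution is the rank bound
$$r_\varepsilon\le C\,L^p\min\{L,\log\Lambda\}^s,\qquad L=\log(1/\varepsilon) \tag{1.2}$$
(Theorem 4.1). It replaces polynomial dependence on $\Lambda$ by polylogarithmic dependence. It also gives the bound $CL^{p+s}$, which does not depend on $m$, $W$ or the size of the load.

The second contribution is a matching lower bound for $\Lambda\ge L^C$ (Theorem 5.3). The optimal uniform decay is therefore $\exp(-cr^{1/(p+s)})$: a parameter that enters the matrix counts twice, and one that enters only the load counts once.

The third contribution shows that neither sign condition can be dropped (Proposition 5.1).

### 1.2. Outline of the paper

Section 2 states the assumptions. Section 3 bounds the linearized solution operator in a weighted $\ell^P$ norm, for complex perturbations of the matrix of size $1/P$. Section 4 shows that $P\approx\min\{k,\log\Lambda\}$ suffices to control the $k$-th derivative of the solution, and deduces (1.2). Section 5 contains the lower bounds, and Section 6 lists open questions.

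### 1.3. Notation

Products, quotients, powers and inequalities of vectors are entrywise. We write
$$\|v\|_K^2=\bar v^\top Kv,\qquad \|v\|_W^{q+1}=\sum_iw_i|v_i|^{q+1},$$
and use the first notation for other positive definite matrices as well. The positive constants $c,C$ depend only on $p$, $q$ and the number $\vartheta$ below, and may change between occurrences.

## 2. Problem formulation

This section specifies the class of systems and the measure of accuracy. Fix $\vartheta\in(0,1)$ and $0\le s\le p$.

**Assumption 1 (Diffusion structure).** There is a connected graph on $\{0,\dots,m\}$ such that
$$v^\top A(\xi)v=\sum_{\text{edges }ij}\kappa_{ij}(\xi)(v_i-v_j)^2,\qquad v_0:=0.$$
The conductances $\kappa_{ij}$ are positive affine functions of $\xi_1,\dots,\xi_s$, and $|\kappa_{ij}(\xi)-\kappa_{ij}(0)|\le\vartheta\kappa_{ij}(0)$ on $\Gamma$.

**Assumption 2 (Nonnegative load).** The map $b$ is affine, $b(0)\neq0$, and $|b(\xi)-b(0)|\le\vartheta\, b(0)$ on $\Gamma$.

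We call node $0$ the ground and put $K=A(0)$. The system has *strength at most* $\Lambda\ge e$ if
$$\|b(0)\|_{K^{-1}}^{q-1}\,\|v\|_W^{q+1}\le\Lambda\|v\|_K^{q+1}\qquad\text{for all }v\in\mathbb R^m. \tag{2.1}$$
This extends to complex $v$, because $\||v|\|_K\le\|v\|_K$.

**Remark 2.1.** Discretize $-\nabla\cdot(\kappa\nabla y)+\lambda y^q=f$ with zero boundary values, using linear elements on a nonobtuse simplicial mesh and mass lumping. Both assumptions hold if $\kappa$ and $f$ are affine in $\xi$ and satisfy the corresponding pointwise inequalities. For $q=3$ in space dimension at most four, Sobolev's inequality gives $\Lambda=O(1+\lambda\|f(\cdot,0)\|_{H^{-1}}^2)$ on every such mesh.

The solution $x=x(\xi)$ is unique, and it is analytic in $\xi$ by the implicit function theorem. It satisfies $(A+\operatorname{diag}(wx^{q-1}))x=b$. This matrix is positive definite with nonpositive off-diagonal entries, so each irreducible block has an entrywise positive inverse. Blocks without load have solution zero for every $\xi$. We discard them in Sections 3 and 4, so that $x(\xi)>0$. Testing (1.1) with $x$ and using $b(\xi)\le2b(0)$ gives
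$$b(\xi)^\top x=\|x\|_{A(\xi)}^2+\|x\|_W^{q+1}\le C\|b(0)\|_{K^{-1}}^2. \tag{2.2}$$

Take samples $\xi^1,\dots,\xi^n\in\Gamma$ and positive weights $m_j$ with sum one. For $Z=[z_1,\dots,z_n]$, the functional and the preconditioned norm of [SV] are
$$\mathcal F(Z)=\sum_jm_jf_{\xi^j}(z_j),\qquad \|Z\|_{\mathcal P}^2=\sum_jm_j\|z_j\|_K^2,$$
where $f_\xi(v)=\frac12v^\top A(\xi)v+\frac1{q+1}\|v\|_W^{q+1}-b(\xi)^\top v$. By convexity,
$$\mathcal F(Z)-\mathcal F(X)\ge\tfrac{1-\vartheta}2\|Z-X\|_{\mathcal P}^2. \tag{2.3}$$

We use the reference energies
$$\begin{aligned}
\mathcal E&=\|X\|_{\mathcal P}^2,& E(\xi)&=\|x(\xi)\|_{A(\xi)}^2&&\text{if $b$ is constant},\\
\mathcal E&=|\mathcal F(X)|,& E(\xi)&=b(\xi)^\top x(\xi)&&\text{otherwise}.
\end{aligned}$$
In both cases $\mathcal E$ is comparable to $\sum_jm_jE(\xi^j)$, since $-f_\xi(x)=\frac12\|x\|_A^2+\frac q{q+1}\|x\|_W^{q+1}$. The first normalization is the more demanding one, up to a constant. We define
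$$r_\varepsilon=\min\{\operatorname{rank}Z:\ \mathcal F(Z)-\mathcal F(X)\le\varepsilon^2\mathcal E\}.$$
Multiplying $A$, $W$ and $b$ by a common positive number changes neither $x$, $\Lambda$ nor $r_\varepsilon$.

## 3. Estimates for the linearized system

In this section we estimate perturbations divided by the positive solution. This is the classical ground state substitution.

Fix $\xi\in\Gamma$ and $h\in\mathbb R^p\setminus\{0\}$, and let $h'=(h_1,\dots,h_s)$. Write $A$, $b$, $\kappa_{ij}$ for the data at $\xi$, put $u=x(\xi)$ and $u_0=0$, and rescale so that $E(\xi)=1$. For $z\in\mathbb C$,
$$\kappa_{ij}(\xi+zh)=\kappa_{ij}(1+z\gamma_{ij}),\qquad b(\xi+zh)=b(1+z\beta),$$
with $|\gamma_{ij}|\le C\|h'\|_\infty$ and $|\beta_i|\le C\|h\|_\infty$. Set
$$H_z=A(\xi+zh)+q\operatorname{diag}(wu^{q-1}),\qquad H=H_0,$$
$$\nu=u\,(Au),\qquad \omega=wu^{q+1},\qquad \mu=\nu+q\omega=ub+(q-1)\omega.$$
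Although $\nu$ may change sign, Assumption 2 gives $\mu\ge\omega\ge0$. We use the seminorms $\|\varphi\|_t=(\sum_i\mu_i|\varphi_i|^t)^{1/t}$. From (2.1), (2.2) and $\|u\|_A\le1\le b^\top u$ we obtain
$$\|u\varphi\|_W\le\|\varphi\|_{q+1},\qquad \|v\|_W^{q+1}\le C\Lambda\|v\|_A^{q+1},\qquad \sum_i\mu_i\le C\Lambda. \tag{3.1}$$
If $b$ is not constant, then $\sum_i\mu_i\le q$.

The next lemma combines the Stroock–Varopoulos inequality with a sector estimate of the type in [LP]. Related conditions for differential operators with complex coefficients are studied in [CM, CaD].

**Lemma 3.1.** *Let $P\ge2$ and $\eta=1/(2P)$. For $y$ in a Euclidean space, put $y^*=|y|^{P-2}y$. Given vectors $y_1,y_2$ and numbers $u_1,u_2\ge0$, set*
$$U=u_1y_1-u_2y_2,\quad V=u_1y_1^*-u_2y_2^*,\quad Q=(u_1-u_2)(u_1|y_1|^P-u_2|y_2|^P).$$
*Then $\langle U,V\rangle-\eta|U||V|\ge(1-\eta)Q$.*

*Proof.* Identify a plane containing $y_1,y_2$ with $\mathbb C$, and let $D=(y_1-y_2)\overline{(y_1^*-y_2^*)}$. Expanding gives
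$$U\bar V=Q+u_1u_2D. \tag{3.2}$$
On the segment $y=y_2+t(y_1-y_2)$, write $(y_1-y_2)\bar y/|y|=\sigma+\mathrm i\tau$. Differentiating $y^*$ along the segment yields
$$D=\int_0^1|y|^{P-2}\big((P-1)\sigma^2+\tau^2+\mathrm i(P-2)\sigma\tau\big)\,dt.$$
Hence $|D|\le P\operatorname{Re}D$. The Cauchy–Schwarz inequality gives
$$\big(|y_1|^{P/2}-|y_2|^{P/2}\big)^2\le\frac{P^2}4\int_0^1|y|^{P-2}\sigma^2\,dt\le\frac P2\operatorname{Re}D.$$
Since
$$Q=\big(u_1|y_1|^{P/2}-u_2|y_2|^{P/2}\big)^2-u_1u_2\big(|y_1|^{P/2}-|y_2|^{P/2}\big)^2,$$
we have $|Q|\le Q+Pu_1u_2\operatorname{Re}D$. Thus $|U||V|\le Q+2Pu_1u_2\operatorname{Re}D$. Subtract $\eta$ times this inequality from the real part of (3.2). ∎

We apply the lemma on every edge, with the vector $u$ above. The right-hand sides add up according to
$$\sum_{ij}\kappa_{ij}Q_{ij}=\sum_i\nu_i|y_i|^P. \tag{3.3}$$
For $P=2$, identities (3.2) and (3.3) also give
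$$\|\varphi\|_2\le\|u\varphi\|_H. \tag{3.4}$$

**Proposition 3.1.** *Let $P\ge2$, and suppose that $|z\gamma_{ij}|\le1/(3P)$ and $|z\beta_i|\le1$ for all indices. Then $H_z$ is invertible. Define $R_z$ and $\phi_1=\phi_1(z)$ by*
$$H_z(uR_z\psi)=\mu\psi/u,\qquad H_z(u\phi_1)=z\beta b-(A(\xi+zh)-A)u.$$
*For $2\le t\le P$,*
$$\|R_z\psi\|_t\le2\|\psi\|_t,\qquad \|uR_z\psi\|_H\le2\|\psi\|_2, \tag{3.5}$$
$$\|\phi_1\|_t+\|u\phi_1\|_H\le C. \tag{3.6}$$

*Proof.* The hypothesis gives
$$\operatorname{Re}\bar v^\top H_zv\ge\tfrac12\|v\|_H^2. \tag{3.7}$$
This proves invertibility and, with (3.4), the second bound in (3.5). The hypothesis persists when $P$ is decreased, so it suffices to take $t=P$.

Let $\varphi=R_z\psi$, and test its equation with $u\overline{\varphi^*}$. Lemma 3.1 and (3.3), with $y_i=\varphi_i$, give
$$(1-\eta)\sum_i\nu_i|\varphi_i|^P+q\sum_i\omega_i|\varphi_i|^P\le\|\psi\|_P\|\varphi\|_P^{P-1}.$$
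The left side is at least $(1-\eta)\|\varphi\|_P^P$. This proves (3.5).

If $b$ is not constant, note that $H_z(u(1+\phi_1))=\mu/u+z\beta b$. Since $ub\le\mu$, we have $1+\phi_1=R_z\psi$ with $|\psi|\le2$. Then (3.6) follows from (3.5) and $\|u\|_H^2=\sum_i\mu_i\le q$.

If $b$ is constant, then $\beta=0$ and $\sum_i\nu_i=\|u\|_A^2=1$. Inequality (3.7) gives $\|u\phi_1\|_H\le1$. For the other bound, take
$$y_i=(\phi_{1,i},1)\in\mathbb C\times\mathbb R,\qquad G_i=|y_i|^{P-2}|\phi_{1,i}|^2=|y_i|^P-|y_i|^{P-2}.$$
On each edge write $U=(U',U'')$ and $V=(V',V'')$. Testing the equation for $\phi_1$ with $u|y|^{P-2}\bar\phi_1$ gives
$$\sum_{ij}\kappa_{ij}\big(U'+z\gamma_{ij}(U'+U'')\big)\overline{V'}+q\sum_i\omega_iG_i=0.$$
Add the identity $\sum_{ij}\kappa_{ij}U''V''=\sum_i\nu_i|y_i|^{P-2}$ and take real parts. Since $\sqrt2\,|z\gamma_{ij}|\le\eta$, Lemma 3.1 yields
$$(1-\eta)\sum_i\nu_i|y_i|^P+q\sum_i\omega_iG_i\le\sum_i\nu_i|y_i|^{P-2}.$$
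With $F_i=G_i-\eta(|y_i|^P-1)$, this reads $\sum_i\nu_iF_i+q\sum_i\omega_iG_i\le\eta$. Convexity gives $0\le|y_i|^P-1\le\frac P2G_i$, so $\frac34G_i\le F_i\le G_i$. Therefore
$$\tfrac34\|\phi_1\|_P^P\le\tfrac34\sum_i\mu_iG_i\le\sum_i\mu_iF_i\le\eta.\qquad∎$$

## 4. Uniform low-rank approximability

We now bound the derivatives of the solution and construct a low-rank approximant from Taylor polynomials. With $H=H(\xi)$ as above, define the norm
$$\mathcal N_\xi(v)=E(\xi)^{-1/2}\|v\|_{H(\xi)}+E(\xi)^{-1/(q+1)}\|v\|_W.$$
It is unchanged by a common rescaling of $A$, $W$ and $b$.

**Proposition 4.1 (Derivative bounds).** *Let Assumptions 1 and 2 hold, and let the strength be at most $\Lambda$. For $\xi\in\Gamma$, $h\in\mathbb R^p$ and $k\ge1$,*
$$\mathcal N_\xi\Big(\frac{\partial_h^kx(\xi)}{k!}\Big)\le C^k\big(\min\{k,\log\Lambda\}\,\|h'\|_\infty+\|h\|_\infty\big)^k. \tag{4.1}$$

*Proof.* Use the setting of Section 3 and write $\mathcal N=\mathcal N_\xi$. Put
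$$P=2(q+1)\min\{k,\log\Lambda\},\qquad \rho=\frac c{P\|h'\|_\infty+\|h\|_\infty},$$
with $c$ so small that Proposition 3.1 applies for $|z|\le\rho$. Let $\theta=\omega/\mu\in[0,1]^m$, with $0/0=0$. For $z$ near zero, the substitution $x(\xi+zh)=u(1+\phi)$ turns (1.1) into
$$\phi=\phi_1-\sum_{l=2}^q\binom qlR_z(\theta\phi^l). \tag{4.2}$$
For $j\ge2$, define
$$\phi_j=-\sum_{l=2}^q\binom ql\sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}R_z(\theta\,\phi_{j_1}\cdots\phi_{j_l}).$$
Each $\phi_j$ is holomorphic near the disc $|z|\le\rho$ and vanishes to order at least $j$ at zero. Equation (4.2) has a unique formal power series solution without constant term, namely $\sum_j\phi_j$. Hence $\partial_h^kx/k!$ is the coefficient of $z^k$ in $u(\phi_1+\dots+\phi_k)$. By Cauchy's estimate, it suffices to prove
$$\mathcal N(u\phi_j(z))\le e^kC^j\qquad(j\le k,\ |z|\le\rho). \tag{4.3}$$

We construct seminorms $[\cdot]_1,\dots,[\cdot]_k$ such that $[\phi_1]_1\le C$ and
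$$[\chi]_j+e^{-k}\mathcal N(u\chi)\le C\prod_{i=1}^l[\varphi_i]_{j_i},\qquad \chi=R_z(\theta\varphi_1\cdots\varphi_l), \tag{4.4}$$
for all vectors $\varphi_1,\dots,\varphi_l$, whenever $2\le l\le q$ and $j=j_1+\dots+j_l\le k$.

These properties imply (4.3). Indeed, $\mathcal N(u\phi_1)\le C$ by (3.1) and (3.6). By induction, $[\phi_j]_j+e^{-k}\mathcal N(u\phi_j)$ is at most the $j$-th Taylor coefficient of the solution of
$$a(t)=Ct+C\sum_{l=2}^q\binom ql a(t)^l,\qquad a(0)=0.$$
This scalar function is analytic at zero, so its coefficients grow at most geometrically.

*Case 1: $k\le\log\Lambda$.* Set $[\varphi]_j=\max_{2\le t\le P/j}\|\varphi\|_t$. Then $[\phi_1]_1\le C$ by (3.6). For $2\le t\le P/j$, Hölder's inequality gives
$$\|\theta\varphi_1\cdots\varphi_l\|_t\le\prod_i\|\varphi_i\|_{tj/j_i}\le\prod_i[\varphi_i]_{j_i}.$$
Since $q+1\le P/j$, inequality (4.4) follows from (3.5) and (3.1).

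*Case 2: $k>\log\Lambda$.* For every $j$, use the same seminorm
$$[\varphi]=\inf\big\{\|\varphi^\flat\|_\infty+\Lambda\|u\varphi^\sharp\|_W:\ \varphi=\varphi^\flat+\varphi^\sharp\big\}.$$
If $\|\varphi\|_P\le1$, let $\varphi^\sharp$ consist of the entries of modulus greater than $e$. Then $\|u\varphi^\sharp\|_W^{q+1}\le e^{q+1-P}\le\Lambda^{-(q+1)}$. Consequently
$$[\varphi]\le4\|\varphi\|_P\qquad\text{for all }\varphi, \tag{4.5}$$
and in particular $[\phi_1]\le C$.

To prove (4.4), we may assume by homogeneity that all $[\varphi_i]<1$. Choose corresponding decompositions. Then $|\varphi_1\cdots\varphi_l|\le C(1+\sum_i|\varphi_i^\sharp|^q)$, so
$$\varphi_1\cdots\varphi_l=\psi^\flat+\psi^\sharp,\qquad |\psi^\flat|\le C,\qquad |\psi^\sharp|\le C\sum_i|\varphi_i^\sharp|^q.$$
For $\chi^\flat=R_z(\theta\psi^\flat)$, the bounds (3.1), (3.5) and (4.5) give
$$[\chi^\flat]\le C\Lambda^{1/P}\le C,\qquad \mathcal N(u\chi^\flat)\le C\Lambda^{1/2}\le Ce^k.$$
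The vector $v=uR_z(\theta\psi^\sharp)$ solves $H_zv=wu^q\psi^\sharp$. By (3.7) and Hölder's inequality,
$$\|v\|_H^2\le C\sum_i\|u\varphi_i^\sharp\|_W^q\,\|v\|_W\le C\Lambda^{-q}\|v\|_W.$$
By (3.1), $\|v\|_W\le C\Lambda\|v\|_H$. Hence $\|v\|_H\le C\Lambda^{1-q}$ and $\|v\|_W\le C\Lambda^{2-q}\le C/\Lambda$. Thus $[v/u]+\mathcal N(v)\le C$, which completes the proof of (4.4). ∎

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $K^{1/2}X\operatorname{diag}(m_j)^{1/2}$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let the strength be at most $\Lambda$. For all samples and weights, and all $L=\log(1/\varepsilon)\ge1$,*
$$r_\varepsilon\le C\,L^p\min\{L,\log\Lambda\}^s.$$
*Moreover, every global minimizer $X_r$ of $\mathcal F$ over matrices of rank at most $r\ge1$ satisfies*
$$\sigma_{r+1}\le\|X-X_r\|_{\mathcal P}\le C\sqrt{\mathcal E}\,\exp\Big(-c\max\Big\{r^{1/(p+s)},\ \Big(\frac r{(\log\Lambda)^s}\Big)^{1/p}\Big\}\Big). \tag{4.6}$$

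*Proof.* We first compare the norms at different parameters. By (3.4), $|b^\top v|\le(b^\top u)^{1/2}\|v\|_H$. Together with (4.1) for $k=1$, this gives $|\partial_hE|\le C\|h\|_\infty E$ for either definition of $E$. After rescaling so that $\mathcal E=1$, we therefore have $c\le E\le C$ on $\Gamma$.

Integrating (4.1) for $k=1$ gives $\|x(\xi)-x(\zeta)\|_W\le C$ for $\xi,\zeta\in\Gamma$. Also,
$$x(\xi)^{q-1}\le Cx(\zeta)^{q-1}+C|x(\xi)-x(\zeta)|^{q-1}.$$
Hölder's inequality now yields $\|v\|_{H(\xi)}^2\le C\|v\|_{H(\zeta)}^2+C\|v\|_W^2$. Hence $\mathcal N_\xi\le C\mathcal N_\zeta$. Expanding $f_\xi$ about its minimizer gives
$$f_\xi(x(\xi)+v)-f_\xi(x(\xi))\le C\big(\mathcal N_\xi(v)^2+\mathcal N_\xi(v)^{q+1}\big). \tag{4.7}$$

Given $k$, divide $\Gamma$ into at most $C\min\{k,\log\Lambda\}^s$ boxes. Choose their sides at most $c/\min\{k,\log\Lambda\}$ in the first $s$ directions, and at most $c$ in the others. On each box, replace $x$ by its Taylor polynomial of degree $k-1$ at the center. If $c$ is small enough, the integral form of the remainder and (4.1) show that the error $v$ satisfies $\mathcal N_\xi(v)\le Ce^{-k}$.

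Each polynomial has at most $k^p$ coefficient vectors. The matrix $Z$ of their values at the samples therefore has rank at most $Ck^p\min\{k,\log\Lambda\}^s$. By (4.7), $\mathcal F(Z)-\mathcal F(X)\le Ce^{-2k}$. Taking $k=\lceil L+C\rceil$ proves the first claim.

For (4.6), take $L$ to be a small constant times the maximum in that formula, and use (2.3). If this $L$ is less than one, use instead the rank-one matrix whose columns all equal $x(0)$. Its energy gap is at most $C$, by (4.1) and (4.7). ∎

**Remark 4.1.** For a constant load, (4.6) bounds the relative error $\|X-X_r\|_{\mathcal P}/\|X\|_{\mathcal P}$, which is the measure used in [SV], by $C\exp(-cr^{1/(2p)})$. For a constant matrix, the rate $\exp(-cr^{1/p})$ holds at every strength.

## 5. Optimality of the rank bounds

In this section we build systems from independent blocks, each with a single nonlinear unknown. Long paths make the load that reaches this unknown vary exponentially with the parameters.

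Fix an integer $N\ge1$ and $\alpha=(\alpha_0,\dots,\alpha_p)$. A *block* consists of a hub and $s$ paths.

* The hub has $w=1$, a unit conductance to the ground, and load $\alpha_0+\sum_{l>s}\alpha_l(1+\vartheta\xi_l)$.
* Path $l$ joins the ground to the hub by unit conductances, through $N$ interior nodes with $w=0$. Each of these nodes has an additional conductance $1+\vartheta\xi_l$ to the ground. The first has load $\alpha_l$, and the others have none.

Any union of blocks satisfies Assumption 1 and $(1-\vartheta)I\preceq A(\xi)\preceq CI$. It satisfies Assumption 2 if the vectors $\alpha$ are nonnegative and not all zero.

The matrix of path $l$ is $T_l=\operatorname{tridiag}(-1,3+\vartheta\xi_l,-1)$. Eliminating the paths shows that the hub value $v$ solves
$$Y(\xi)v+v^q=\sum_{l=0}^p\alpha_lJ_l(\xi), \tag{5.1}$$
where
$$J_0=1,\qquad J_l=(T_l^{-1})_{N1}=\frac1{\det T_l}\quad(1\le l\le s),\qquad J_l=1+\vartheta\xi_l\quad(l>s),$$
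and $Y=1+\sum_{l=1}^s(1-(T_l^{-1})_{NN})$. Since $T_l\succeq\operatorname{tridiag}(-1,2,-1)$, we have $1\le Y\le p+1$.

The eigenvalues of $T_l$ lie in $[1-\vartheta,6]$. Thus $|\log J_l|\le CN$, and for $1\le l\le s$,
$$-\partial_{\xi_l}\log J_l=\vartheta\operatorname{tr}T_l^{-1}\ge\vartheta N/6.$$
Consequently $\xi\mapsto(\log J_1,\dots,\log J_p)$ maps $\Gamma$ onto a box with $s$ sides of order $N$ and $p-s$ sides of order one.

Let $\Phi_Y$ be the inverse of $v\mapsto Yv+v^q$ on $\mathbb R$.

**Lemma 5.1.** *There are constants $t_0$ and $C_0\ge t_0$ with the following properties for $0\le Y\le p+1$. The function $\Phi_Y$ extends holomorphically to $\operatorname{Re}t>t_0$, and $|\Phi_Y(t)-t^{1/q}|\le C$ there. For integers $d\ge2$ and real $t\ge C_0d^{2q}$,*
$$\Phi_Y^{(d)}(t)=\varrho\;d!\binom{1/q}dt^{1/q-d}\qquad\text{with }\tfrac12\le\varrho\le\tfrac32.$$

*Proof.* We have $\Phi_Y(t)=t^{1/q}\psi(Yt^{1/q-1})$, where $\psi$ is the local holomorphic solution of $z\psi+\psi^q=1$ with $\psi(0)=1$. The error is $O(|t|^{2/q-1})$, which proves the first claim.

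Cauchy's estimate on the disc of center $t$ and radius $t(1-1/d)$ bounds the $d$-th derivative of the error by $Cd!\,t^{-d}$. On the other hand,
$$\Big|\binom{1/q}d\Big|=\frac1{qd}\prod_{j=1}^{d-1}\Big(1-\frac1{qj}\Big)\ge\frac1{qd^2}. \tag{5.2}$$
The relative error is therefore at most $Cd^2t^{-1/q}$, which is at most $\frac12$ if $C_0$ is large. ∎

### 5.1. Nonnegative loads

The next polynomial separates one sample from all the others.

**Lemma 5.2.** *Let $k$ be odd, $d=2pk+1$ and $c_0=(p+1)^{-2p-1}$. There is a homogeneous polynomial $\Pi(y_0,\dots,y_p)$ of degree $d$, whose coefficients have absolute sum at most $C^k$, such that*
$$\Omega(\tau)=\Big(1+\sum_{l=1}^pe^{\tau_l}\Big)^{1/q-d}\,\Pi(1,e^{\tau_1},\dots,e^{\tau_p})$$
*satisfies, for a constant $B$ depending only on $p$,*
$$\Omega(0)\ge c_0,\qquad \sum_{\tau\in(B/k)\mathbb Z^p\setminus\{0\}}|\Omega(\tau)|\le c_0/6.$$

*Proof.* Let $\mathsf T_k$ be the Chebyshev polynomial and $S(t)=\mathsf T_k(t)/(kt)$. This is a polynomial of degree $k-1$ with $|S(0)|=1$ and absolute coefficient sum at most $3^k$. On $[-1,1]$ it satisfies $|S(t)|\le\min\{1,1/(k|t|)\}$. With $\Sigma=\sum_{l=0}^py_l$ and $\lambda_l=y_l/\Sigma$, put
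$$\Pi(y)=\Sigma^d\lambda_0\prod_{l=1}^p\Big(\lambda_0\lambda_l\,S(\lambda_l-\lambda_0)^2\Big).$$
This is a homogeneous polynomial with the stated degree and coefficient bound, and $\Omega(0)\ge c_0$.

At $y=(1,e^{\tau_1},\dots,e^{\tau_p})$ we have $\Sigma^{1/q}\lambda_0\le1$ and
$$(\lambda_l-\lambda_0)^2=4\lambda_0\lambda_l\sinh^2(\tau_l/2)\ge\lambda_0\lambda_l\tau_l^2.$$
Hence $|\Omega(\tau)|\le\prod_l\min\{1,(k\tau_l)^{-2}\}$. The sum in the statement is at most $(1+4/B^2)^p-1$, which is at most $c_0/6$ for large $B$. ∎

We also use the two-constants theorem [Ra, Sec. 4.3], in the following form. There is an absolute $\delta\in(0,1)$ such that, if a function is holomorphic near $|z|\le\frac12$, bounded there by $M_1$, and bounded on $[-\frac12,\frac12]$ by $M_2\le M_1$, then it is bounded on $|z|\le\frac14$ by $M_1^{1-\delta}M_2^\delta$.

**Theorem 5.3.** *There is a constant $C_*$ such that the following holds whenever $L=\log(1/\varepsilon)\ge C_*$ and $\Lambda\ge L^{C_*}$. Some system of strength at most $\Lambda$, satisfying Assumptions 1 and 2, has equally weighted samples for which*
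$$r_\varepsilon\ge c\,L^p\min\{L,\log\Lambda\}^s.$$
*Its matrices $A(\xi)$ have condition number at most $C$.*

*Proof.* Let $k\ge3$ be odd and $N\le k$. Put $d=2pk+1$ and $M=C_0d^{2q}$. Choose samples such that the points $t^j=(\log J_l(\xi^j))_{l=1}^p$ form a grid of spacing $B/k$ filling the box described above. Their number satisfies
$$ck^pN^s\le n\le Ck^{2p}.$$
Let $\chi(\alpha)\in\mathbb R^n$ collect the hub values at these samples. Let $\mathcal A=[0,Me^{CN}]^{p+1}$, with $C$ sufficiently large. We claim that
$$\max_{\alpha\in\mathcal A}|a^\top\chi(\alpha)|\ge C^{-k}\|a\|_\infty\qquad(a\in\mathbb R^n). \tag{5.3}$$

Normalize so that $a_i=\|a\|_\infty=1$ for some $i$, and define
$$G(z)=\sum_{j=1}^na_j\,\Phi_{Y(\xi^j)}\Big(M\sum_{l=0}^p(1+z_l)\frac{J_l(\xi^j)}{J_l(\xi^i)}\Big).$$
For $\|z\|_\infty\le\frac12$, every argument has real part at least $M/2>t_0$ and modulus at most $Me^{CN}$. By Lemma 5.1, $G$ is holomorphic near this polydisc and bounded there by $C^k$. The same lemma gives
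$$\Pi(\partial_z)G(0)=d!\binom{1/q}dM^{1/q}\sum_ja_j\varrho_j\,\Omega(t^j-t^i),\qquad \tfrac12\le\varrho_j\le\tfrac32.$$
By Lemma 5.2, the last sum is at least $c_0/4$. Cauchy's estimates bound the modulus of the left side by $d!\,C^k\max_{\|z\|_\infty\le1/4}|G|$. With (5.2), this maximum is at least $C^{-k}$.

Apply the two-constants theorem in each of the $p+1$ variables in turn. After enlarging $C$, we obtain $|G(z)|\ge C^{-k}$ at some real $z\in[-\frac12,\frac12]^{p+1}$. By (5.1), $G(z)=a^\top\chi(\alpha)$ for $\alpha_l=M(1+z_l)/J_l(\xi^i)$, and this $\alpha$ lies in $\mathcal A$. This proves (5.3).

We select the blocks by the maximal-volume principle [GT]. Choose $\alpha^1,\dots,\alpha^n\in\mathcal A$ that maximize $|\det[\chi(\alpha^1),\dots,\chi(\alpha^n)]|$. The maximum is positive by (5.3). By Cramer's rule, each $\chi(\alpha)$ with $\alpha\in\mathcal A$ is a combination of the selected vectors with coefficients in $[-1,1]$. Therefore
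$$\sum_{i=1}^n|a^\top\chi(\alpha^i)|\ge C^{-k}\|a\|_\infty.$$

Take the union of these $n$ blocks. The vectors $\chi(\alpha^i)$ are rows of its solution matrix $X$. Every $Z$ of rank less than $n$ has a nonzero null vector, so $\|Z-X\|_{\mathcal P}\ge C^{-k}$. Moreover, $\|b(0)\|_{K^{-1}}\le(ke^N)^C$, and $\|v\|_W\le\|v\|_K$ because $K\succeq I$. By (2.1)–(2.3), there is a constant $C_1\ge1$ such that the strength is at most $(ke^N)^{C_1}$, and $r_\varepsilon=n$ whenever $L\ge C_1k$.

Set $C_*=3C_1$. Let $k$ be the largest odd integer not exceeding $L/C_1$, and let
$$N=\min\big\{k,\lfloor\log\Lambda/(2C_1)\rfloor\big\}.$$
Then $k\ge3$, $N\ge1$ and $(ke^N)^{C_1}\le\Lambda$. The bound $n\ge ck^pN^s$ proves the theorem. ∎

**Remark 5.1.** Taking $N=k$ gives $\sigma_n\ge\sqrt{\mathcal E}\exp(-Cn^{1/(p+s)})$, so the uniform exponent in (4.6) is optimal. Proposition 4.1 says that the solution maps are uniformly of Gevrey class 2. For $s\ge1$, no smaller Gevrey index is possible in these norms, since the proof of Theorem 4.1 would then contradict Theorem 5.3. In particular, the holomorphy estimates of [SV, Sec. 3] cannot be made uniform over this class.

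### 5.2. Sign-changing loads

**Proposition 5.1.** *Let $p=s=1$. For every $n\ge2$, there is a system satisfying Assumption 1, with a constant load of mixed sign and strength at most $n^C$, that has $n$ equally weighted samples with $r_\varepsilon=n$ for all $\varepsilon\le n^{-C}$. The same holds with a nonnegative load if positive off-diagonal entries of $A(\xi)$ are allowed.*

*Proof.* Take $N=1$. Choose samples with $J_1(\xi^j)=J_1(1)+j\Delta$, where $\Delta=c/n$. Use blocks $i=0,\dots,n$ with
$$\alpha_1=M/\Delta,\qquad \alpha_0=-\alpha_1\big(J_1(1)+(i+\tfrac12)\Delta\big),$$
where $M>2t_0$. By (5.1), Lemma 5.1 and the oddness of $\Phi_Y$, hub $i$ has value $M^{1/q}(j-i-\frac12)^{1/q}+O(1)$ at sample $j$. The differences of consecutive hub rows form an $n\times n$ matrix with entries
$$M^{1/q}d_{|j-i|}+O(1),\qquad d_l=(l+\tfrac12)^{1/q}-(l-\tfrac12)^{1/q}.$$

An even sequence that is nonnegative and convex on the nonnegative integers, and tends to zero, consists of the Fourier coefficients of a nonnegative function [Ka, Sec. I.4]. Its Toeplitz matrices are thus positive semidefinite. This applies to $2d_1,d_1,d_2,\dots$. Since
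$$d_0-2d_1=2^{1-1/q}(2-3^{1/q})\ge\tfrac12,$$
we obtain $[d_{|j-i|}]\succeq\frac12I$.

Choose $M^{1/q}=Cn$ with $C$ large. The difference matrix then has smallest singular value at least $2$, so the $n$-th Euclidean singular value of $X$ is at least $1$. As $\|b\|_{K^{-1}}\le n^C$, both the strength and $\mathcal E$ are at most $n^C$. The first claim follows from (2.3). For the second, reverse the signs of the hub unknowns and the hub equations. ∎

## 6. Conclusions

For diffusion systems with nonnegative loads, a power nonlinearity multiplies the rank bound $L^p$ by at most a factor of order $\min\{L,\log\Lambda\}$ for each parameter in the matrix. This is optimal for $\Lambda\ge L^{C_*}$. Without the sign conditions, the rank can grow like a power of $\min\{\Lambda,1/\varepsilon\}$.

Several questions remain. We have not determined the sharp order for $\Lambda<L^{C_*}$, nor the sharp algebraic rate for sign-changing loads, which include the load used in the experiments of [SV]. Our lower bounds use general networks, and a better rate may hold on a fixed domain with a constant absorption coefficient. Finally, (4.6) concerns global minimizers and does not guarantee that a Riemannian method finds one.
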